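# A Sharp Damping Threshold for Coefficientwise Strictly Positive Real Synthesis of Polynomial Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $a(s)$ and $b(s)$ be monic real polynomials of order $n$, and suppose that every root of every convex combination has damping ratio at least $1/\sqrt2$. We prove that there is a monic $c(s)$ of order $n-1$ for which the numerators of $\operatorname{Re}[c(j\omega)/a(j\omega)]$ and $\operatorname{Re}[c(j\omega)/b(j\omega)]$ have nonnegative coefficients as polynomials in $\omega^2$. A common strictly positive real numerator is then obtained from $2n$ linear inequalities and a small perturbation. The constant is sharp. For each smaller damping ratio, there are segments for which any representation of the two numerators as sums of monomial multiples of nonnegative polynomials needs polynomials of order proportional to $n$. Consequently, the closed convex hulls of the ellipses of Yu and Wang meet, for all orders $n\ge4$ and all segments with damping ratio at least $\zeta$, if and only if $\zeta\ge1/\sqrt2$. Without a damping assumption, they can be disjoint at every order $n\ge5$.

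**Keywords:** Strict Positive Realness, Polynomial Segment, Damping Ratio, Linear Programming, Nevanlinna–Pick Interpolation

## 1 Introduction

Convergence proofs in adaptive identification often require one numerator that makes a whole family of transfer functions strictly positive real (SPR) [2, 5]. This design problem has been approached through the geometry of the coefficient space [9], algebraic constructions [8] and linear matrix inequalities [7]. Yu and Wang [13] stated that every Hurwitz segment has a common SPR numerator of the same order. Xiong et al. [10] recently gave an independent, formally verified proof by convex separation. For monic interval families, the corresponding statement holds up to order nine and fails from order ten [11, 12].

These results concern the existence of a numerator. The construction in [13] promises something more. It associates $n-2$ ellipses with each endpoint of the segment, and looks for a numerator on the chords between them. On each ellipse, the numerator of the real part is a power of $\omega^2$ times a nonnegative quadratic in $\omega^2$. Positivity at all frequencies would thus be certified three coefficients at a time. To our knowledge, the following question has not been asked:

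*How well damped must a polynomial segment be for such a simple certificate to exist at every order, and how complicated must the certificate become when the damping is smaller?*

We show that the answer changes abruptly at the damping ratio $1/\sqrt2$. At or above this value, all coefficients can be made nonnegative, so that even the quadratics are unnecessary (Theorem 1). No restriction is placed on the order or on the moduli of the roots. Below this value, the quadratics must in the worst case be replaced by polynomials of order proportional to $n$ (Theorem 2). Without a damping assumption we find the exact worst case (Theorem 3). It follows that the intersection lemma of [13] is false for every $n\ge5$, although the existence theorem remains true by [10].

For a single polynomial, the constant $1/\sqrt2$ is the familiar limit of resonance: the squared gain of $s^2+2\zeta s+1$ is $\omega^4+(4\zeta^2-2)\omega^2+1$. The difficulty is to serve two denominators with one numerator.

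Several ingredients come from earlier work. Frequencies at which $b/a$ is real underlie the multipliers of Brockett and Willems [4]. Bisecting the phase, which here means passing to $\sqrt{b/a}$, is the idea of [2]. Replacing a positivity constraint by linear or second-order cone constraints is a standard device in polynomial optimization [1]. We also use Pick's theorem [6] and the inequalities of Chebyshev and Markov [3]. The main new step is Lemma 4, which shows that a Pick matrix formed from $b/a$ is positive definite although $b/a$ need not be positive real.

## 2 Main Results

All polynomials are real. We write $H^n$ for the set of monic Hurwitz polynomials of order $n$, and $a_\lambda=(1-\lambda)a+\lambda b$. The segment $[a,b]$ is *Hurwitz* if $a_\lambda\in H^n$ for all $\lambda\in[0,1]$. For $0<\zeta\le1$, it is *$\zeta$-damped* if in addition every root $s$ of every $a_\lambda$ satisfies $-\operatorname{Re}s\ge\zeta|s|$.

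For $a\in H^n$ and $c$ of order at most $n-1$, define the polynomial $g_{a,c}$, of order at most $n-1$, by
$$
2g_{a,c}(-s^2)=c(s)a(-s)+c(-s)a(s).
$$
Then
$$
\operatorname{Re}\frac{c(j\omega)}{a(j\omega)}=\frac{g_{a,c}(\omega^2)}{|a(j\omega)|^2}.
$$

**Property 1** The map $c\mapsto g_{a,c}$ is a linear bijection on the polynomials of order at most $n-1$. If $c\neq0$ and $g_{a,c}\ge0$ on $[0,\infty)$, then the coefficient of $s^{n-1}$ in $c$ is positive, and
$$
\frac{c(1)}{a(1)}=\frac1\pi\int_0^\infty\frac{g_{a,c}(t)\,dt}{|a(j\sqrt t)|^2(1+t)\sqrt t}>0. \tag{1}
$$

Indeed, if $g_{a,c}=0$, then $c/a$ is odd and has no poles in the closed right half-plane. It therefore has no poles at all, and so vanishes. By Cauchy's theorem, the coefficient of $s^{n-1}$ is $\frac1\pi\int_{\mathbb R}\operatorname{Re}[c(j\omega)/a(j\omega)]\,d\omega$. Equation (1) is Poisson's formula.

**Definition 1** For $k\ge0$, let $C_k$ be the cone of polynomials
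$$
\sum_{i=0}^{n-1}t^i\sigma_i(t),\qquad \sigma_i\ge0\text{ on }[0,\infty),\qquad \deg\sigma_i\le\min\{k,\,n-1-i\}.
$$
Let $\Omega_k^a$ be the set of monic $c$ of order $n-1$ with $g_{a,c}\in C_k$. The *width* of a Hurwitz segment $[a,b]$ is the least $k$ for which $\Omega_k^a\cap\Omega_k^b\ne\emptyset$. The largest width of a $\zeta$-damped segment of order $n$ is denoted by $w_n(\zeta)$.

By the Markov–Lukács theorem, a polynomial $\sigma\ge0$ on $[0,\infty)$ has the form $\sigma'+t\sigma''$, where $\sigma',\sigma''$ are sums of squares and neither term has order above that of $\sigma$. Hence $C_{2i+1}=C_{2i}$, and widths are even. For $k\ge2\lfloor(n-1)/2\rfloor$, the cone $C_k$ contains every polynomial of order at most $n-1$ that is nonnegative on $[0,\infty)$.

The set $\Omega_0^a$ is a simplex, defined by $n$ linear inequalities. The filled ellipses of [13] consist of the monic $c$ for which $g_{a,c}=t^i\sigma$, where $0\le i\le n-3$ and $\sigma$ is a quadratic with negative discriminant. Such a $\sigma$ is positive, by the integral formula for the leading coefficient. So the union of chords $\Omega^a$ used in [13] lies in $\Omega_2^a$.

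For $n\ge4$, the set $\Omega_2^a$ is exactly the closed convex hull of the ellipses. To see this, note that a quadratic nonnegative on $[0,\infty)$ is a quadratic nonnegative on $\mathbb R$ plus a nonnegative multiple of $t$. Also, every monomial of order at most $n-1$ is $t^i$ or $t^{i+2}$ with $0\le i\le n-3$. By Property 1, the resulting sum of polynomials corresponds to a convex combination of monic numerators.

Our main result is the following.

**Theorem 1** *Let $[a,b]$ be a $1/\sqrt2$-damped segment of any order $n\ge1$. There is a monic $c$ of order $n-1$ such that, for every $\lambda\in[0,1]$, the polynomial $g_{a_\lambda,c}$ has nonnegative coefficients and no zeros in $\operatorname{Re}t>0$. In particular,*
$$
w_n(\zeta)=0\qquad(\zeta\ge1/\sqrt2).
$$
*For any $c\in\Omega_0^a\cap\Omega_0^b$ and all sufficiently small $\delta>0$, every ratio $(c+\delta a)/a_\lambda$ is SPR.*

As in [13], SPR means that numerator and denominator have the same order, the denominator is Hurwitz, and the real part is positive on the imaginary axis.

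**Theorem 2** *Let $0<\zeta<1/\sqrt2$ and $\eta=1-2\zeta^2$. Then*
$$
w_n(\zeta)\ \ge\ \frac{\lfloor(n-1)/2\rfloor\log(1+\eta)-\log(40n^3)}{\log(10/\eta)}-1 .
$$

**Theorem 3** *Every Hurwitz segment of order $n$ has width at most $2\lfloor(n-1)/2\rfloor$. For each $n$, we have $w_n(\zeta)=2\lfloor(n-1)/2\rfloor$ for all sufficiently small $\zeta>0$.*

Thus $w_n(\zeta)$ is identically zero for $\zeta\ge1/\sqrt2$, and has exact order of growth $n$ for each fixed $\zeta<1/\sqrt2$.

**Corollary 1** *The closed convex hulls of the ellipses of $a$ and of $b$ meet, for all $n\ge4$ and all $\zeta$-damped segments of order $n$, if and only if $\zeta\ge1/\sqrt2$. For every $n\ge5$, there is a Hurwitz segment for which they are disjoint.*

The corollary is immediate from the three theorems. We prove Theorem 1 through Lemmas 1–4, and Theorems 2 and 3 through Lemmas 1, 5 and 6.

Put $f=b/a$, and define the polynomial $W$, of order at most $n-1$, by
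$$
2sW(-s^2)=a(-s)b(s)-a(s)b(-s). \tag{2}
$$
Call the segment *generic* if $W$ has order exactly $n-1$, its zeros are simple, and none of them lies on the imaginary axis.

**Lemma 1** *(i) Every Hurwitz segment is a limit of generic Hurwitz segments. Every $1/\sqrt2$-damped segment is a limit of generic segments whose roots lie in the open sector $|\arg(-s)|<\pi/4$.*

*(ii) Let $[a,b]$ be generic, and let $P,Q$ have order at most $n-1$. If*
$$
c(s)=\frac{b(s)P(-s^2)-a(s)Q(-s^2)}{sW(-s^2)} \tag{3}
$$
*is a polynomial, then its order is at most $n-1$, and $g_{a,c}=P$, $g_{b,c}=Q$.*

**Proof** (i) For fixed $a\in H^n$, the map $b-a\mapsto W$ is linear on the polynomials of order at most $n-1$. If $W=0$, then $(b-a)/a$ is even, so it has no poles and vanishes. The map is therefore bijective, and an arbitrarily small change of $b$ makes the segment generic.

Having all roots of the segment in a given open set is an open condition. This proves the first claim. For the second, first replace $s$ by $s+\varepsilon$, which moves the roots into the open sector.

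(ii) The order of $c$ is at most $n+2(n-1)-(2n-1)=n-1$. By (2),
$$
c(s)a(-s)+c(-s)a(s)=\frac{P(-s^2)\,[a(-s)b(s)-a(s)b(-s)]}{sW(-s^2)}=2P(-s^2).
$$
The computation for $b$ is the same. ∎

In Lemmas 2–4, the segment is generic and its roots lie in the open sector $|\arg(-s)|<\pi/4$. Let
$$
\Sigma=\{s:|\arg s|\le3\pi/4\}\cup\{0,\infty\}.
$$
The function $f$ has no poles in $\Sigma$. It takes no value in $(-\infty,0]$ there, since $f(\infty)=1$ and such a value at a finite point would give a root of some $a_\lambda$. The principal square root $F=\sqrt f$ is therefore analytic on $\Sigma$, with $\operatorname{Re}F>0$ and $F(\bar s)=\overline{F(s)}$.

**Lemma 2** *For every $x>0$,*
$$
|\arg F(xe^{\pm j\pi/4})|\le\pi/6,\qquad |\operatorname{Im}F(jx)|<F(x).
$$

**Proof** The function $G(z)=F(xz^{3/2})$ is analytic in $\operatorname{Re}z>0$, continuous on the closure including infinity, and real for $z>0$. Schwarz's integral formula gives
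$$
G(z)=\frac2\pi\int_0^\infty\frac{\operatorname{Re}G(j\tau)}{z+\tau^2/z}\,d\tau ,
$$
where $\operatorname{Re}G(j\tau)>0$. For $z=e^{\pm j\pi/6}$, the argument of the integrand lies in $[-\pi/6,\pi/6]$. This proves the first inequality.

For $z=e^{j\pi/3}$, the denominator has real part $(1+\tau^2)/2$. Hence
$$
\Bigl|\operatorname{Im}\frac1{z+\tau^2/z}\Bigr|\le\frac1{1+\tau^2},
$$
with equality for only two values of $\tau>0$. Integration gives $|\operatorname{Im}G(e^{j\pi/3})|<G(1)$. ∎

For $\operatorname{Re}t\ge0$, using the principal square root of $t$, put
$$
p(t)=F(j\sqrt t),\qquad q(t)=F(-j\sqrt t),\qquad r(t)=F(\sqrt t).
$$
These functions are analytic in $\operatorname{Re}t>0$. On the closure, including infinity, they are continuous and have positive real parts. Moreover,
$$
q=\bar p\ \text{ and }\ r>0\quad\text{for } t>0,\qquad\qquad r=\bar q\quad\text{for } t=j\tau,\ \tau>0. \tag{4}
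$$
By (2),
$$
p^2-q^2=\frac{2j\sqrt t\,W(t)}{a(j\sqrt t)\,a(-j\sqrt t)}. \tag{5}
$$
In particular, $\operatorname{Im}p(t)$ has the sign of $W(t)$ for $t>0$.

Let $t_1,\dots,t_N$ be the zeros of $W$ in $\operatorname{Re}t>0$. Since $p+q\ne0$, equation (5) gives $p(t_l)=q(t_l)$. Put
$$
f_l=q(t_l)^2=f(\pm j\sqrt{t_l}).
$$
The set of pairs $(t_l,f_l)$ is closed under conjugation.

**Lemma 3** *There are functions $\Psi_+,\Psi_-$, continuous on the closed first quadrant including infinity and analytic at each of its points with $\operatorname{Re}t>0$, such that*

1. *$\Psi_\pm(t_l)=f_l$ whenever $\operatorname{Im}t_l\ge0$;*
2. *$\operatorname{Re}\Psi_\pm(j\tau)>0$ for $\tau>0$;*
3. *$W(t)\operatorname{Im}\Psi_-(t)\le0\le W(t)\operatorname{Im}\Psi_+(t)$ for $t>0$.*

**Proof** Define
$$
\kappa=\frac{q+r}{2r}\cdot\frac{p-q}{p+r},\qquad \Psi_-=q^2,\qquad \Psi_+=\frac{q^2+r^2\kappa}{1-\kappa}.
$$
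The function $\kappa$ is analytic in $\operatorname{Re}t>0$ and continuous on the closure. It vanishes at $0$, at $\infty$ and at every $t_l$.

On the positive imaginary axis, $r=\bar q$. There $|q+r|\le2|r|$, and $|p-q|<|p+\bar q|$ because $p$ and $q$ have positive real parts. So $|\kappa|<1$. On the positive real axis, (4) and Lemma 2 give $|\kappa|=|\operatorname{Im}p|/r<1$. By the maximum principle, $|\kappa|<1$ on the closed quadrant. This proves the stated regularity and assertion 1.

On the positive imaginary axis, Lemma 2 gives $|\arg q^2|\le\pi/3$, and (4) gives
$$
\Psi_+=j\operatorname{Im}(q^2)+\operatorname{Re}(q^2)\,\frac{1+\kappa}{1-\kappa}.
$$
Assertion 2 follows.

Now fix $t>0$. Then $\operatorname{Im}\Psi_-=-2\operatorname{Re}p\,\operatorname{Im}p$, which has the sign of $-W(t)$. Since $\Psi_+$ is homogeneous of degree two in $(p,q,r)$ and $r>0$, we may assume $r=1$ when computing the sign of $\operatorname{Im}\Psi_+$. Write $p=x+jy$. Then $\kappa=jy(1+\bar p)^2/|1+p|^2$, and
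$$
\begin{aligned}
|1-\kappa|^2\operatorname{Im}\Psi_+
&=\operatorname{Im}\bigl[(\bar p^{\,2}+\kappa)(1-\bar\kappa)\bigr]\\
&=-2xy+\operatorname{Im}\bigl[\kappa(1+p^2)\bigr]\\
&=-2xy+\frac{y\operatorname{Re}\bigl[(1+\bar p)^2(1+p^2)\bigr]}{|1+p|^2}.
\end{aligned}
$$
Expanding the product gives
$$
\operatorname{Re}\bigl[(1+\bar p)^2(1+p^2)\bigr]=(1-|p|^2)^2+2x\,|1+p|^2 .
$$
Therefore
$$
|1-\kappa|^2\operatorname{Im}\Psi_+=y\,\frac{(1-|p|^2)^2}{|1+p|^2}.
$$
Since $y$ has the sign of $W(t)$, assertion 3 follows. ∎

**Lemma 4** *If $N\ge1$, the Pick matrix*
$$
M=\left[\frac{f_l+\bar f_m}{t_l+\bar t_m}\right]_{l,m=1}^N
$$
*is positive definite.*

**Proof** Let $V(t)=\prod_l(t-t_l)$, a real polynomial. For a real polynomial $U$ of order at most $N-1$, put
$$
\rho_U(t)=\frac{U(t)U(-t)}{V(t)V(-t)},\qquad \Pi(U)=-\sum_l f_l\operatorname*{Res}_{t=t_l}\rho_U .
$$
Conjugate symmetry shows that $\Pi(U)$ is real.

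Write $U/V=\sum_l v_l/(t-t_l)$. As $U$ varies, $v$ runs through all vectors having conjugate entries at conjugate nodes. For such a vector,
$$
\operatorname*{Res}_{t=t_l}\rho_U=-v_l\sum_m\frac{\bar v_m}{t_l+\bar t_m},
\qquad\text{so}\qquad
2\Pi(U)=\sum_{l,m}M_{lm}v_l\bar v_m .
$$
Every complex vector is $v+jv'$ with $v,v'$ of this kind, and the sesquilinear form of $M$ is real on such pairs. It is therefore enough to show that $\Pi(U)>0$ for $U\ne0$.

If $U_e,U_o$ are the even and odd parts of $U$, then $\rho_U=\rho_{U_e}+\rho_{U_o}$. So we may assume that $U$ is even or odd. In that case
$$
W(t)\rho_U(t)=\pm\,U(t)^2\,\frac{W(t)/V(t)}{V(-t)}.
$$
Neither $W/V$ nor $V(-t)$ has a positive zero. Hence $W\rho_U$ does not change sign on $(0,\infty)$. By assertion 3 of Lemma 3, we can choose $\Psi\in\{\Psi_+,\Psi_-\}$ so that
$$
\rho_U(t)\operatorname{Im}\Psi(t)\le0\qquad(t>0,\ t\neq t_l). \tag{6}
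$$

Integrate $\Psi\rho_U$ around the first quadrant, indenting at the real nodes. The poles are at most simple, $\Psi$ is bounded, and $\rho_U=O(|t|^{-2})$ at infinity. Using assertion 1, we obtain
$$
\mathrm{p.v.}\!\int_0^\infty\Psi\rho_U\,dt-j\int_0^\infty\Psi(j\tau)\rho_U(j\tau)\,d\tau
=2\pi j\!\!\sum_{\operatorname{Im}t_l>0}\!\!f_l\operatorname*{Res}_{t_l}\rho_U
+\pi j\!\!\sum_{\operatorname{Im}t_l=0}\!\!f_l\operatorname*{Res}_{t_l}\rho_U .
$$
By conjugate symmetry, the imaginary part of the right side is $-\pi\Pi(U)$. Thus
$$
\pi\Pi(U)=\int_0^\infty\operatorname{Re}\Psi(j\tau)\left|\frac{U(j\tau)}{V(j\tau)}\right|^2d\tau-\int_0^\infty\rho_U(t)\operatorname{Im}\Psi(t)\,dt .
$$
The last integrand is bounded near the real nodes, since $\Psi$ is analytic there and takes real values at them. The first integral is positive by assertion 2, and the second is nonpositive by (6). So $\Pi(U)>0$. ∎

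We use Pick's theorem in the following form [6, Chapter I, Theorem 2.2 and Corollary 2.3, after Cayley transforms]. Let $t_1,\dots,t_N$ be distinct points of $\operatorname{Re}t>0$, and suppose that $[(z_l+\bar z_m)/(t_l+\bar t_m)]$ is positive semidefinite and singular. Then exactly one analytic function with nonnegative real part in $\operatorname{Re}t>0$ takes the values $z_l$ at the points $t_l$. It is rational, of degree at most $N-1$.

**Proof of Theorem 1** First suppose that the segment is generic and has its roots in the open sector. Let $W_-$ be the monic factor of $W$ containing its $n-1-N$ zeros in $\operatorname{Re}t<0$.

If $N=0$, take $P=W_-$ and $Q=f(0)W_-$. Then (3) is a polynomial, because $b-f(0)a$ vanishes at $0$.

If $N\ge1$, both $M$ and the Cauchy matrix $[1/(t_l+\bar t_m)]$ are positive definite. So there is a $\mu>0$ for which the Pick matrix of the values $f_l-\mu$ is positive semidefinite and singular. Let $Z_0$ be the corresponding interpolant. By uniqueness, it has real coefficients. Write $Z_0+\mu=Q_1/P_1$ in lowest terms, with $P_1$ monic. Then:

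- $P_1$ and $Q_1$ have order at most $N-1$;
- $P_1\ne0$ and $\operatorname{Re}(Q_1/P_1)>0$ throughout $\operatorname{Re}t>0$;
- $Q_1(t_l)=f_lP_1(t_l)$ for every $l$.

Take
$$
P=tW_-P_1,\qquad Q=tW_-Q_1 .
$$
Both have order at most $n-1$. The polynomial $b(s)P_1(-s^2)-a(s)Q_1(-s^2)$ vanishes at the $2N$ distinct points $\pm j\sqrt{t_l}$. Hence (3) is again a polynomial.

In both cases, Lemma 1 gives $c\ne0$ with
$$
g_{a_\lambda,c}=P\cdot\bigl(1-\lambda+\lambda\,Q/P\bigr).
$$
This polynomial has no zeros in $\operatorname{Re}t>0$ and is positive for $t>0$. Factoring it into real linear and quadratic factors shows that its coefficients are nonnegative.

For an arbitrary $1/\sqrt2$-damped segment, apply this to the approximating segments of Lemma 1. Scale their numerators to have unit coefficient norm, and pass to a convergent subsequence with limit $c\ne0$. Each $g_{a_\lambda,c}$ has nonnegative coefficients, and it is nonzero by Property 1. By Hurwitz's theorem on limits of analytic functions, it has no zeros in $\operatorname{Re}t>0$. By Property 1, a positive multiple of $c$ is monic of order $n-1$.

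Finally, let $c\in\Omega_0^a\cap\Omega_0^b$. Then $\operatorname{Re}[(c+\delta a)/a]\ge\delta$ on the imaginary axis. The function $\operatorname{Re}[c(j\omega)/b(j\omega)]$ is nonnegative, and positive for $\omega\ne0$. The function $\operatorname{Re}[a(j\omega)/b(j\omega)]$ is bounded, and positive for small and for large $|\omega|$. Compactness of the remaining frequency range shows that $(c+\delta a)/b$ is SPR for small $\delta>0$. Since $\operatorname{Re}[(c+\delta a)\overline{a_\lambda}]$ is affine in $\lambda$, the conclusion holds on the whole segment. ∎

We turn to the lower bounds. They rest on the fact that a polynomial in $C_k$ cannot be much larger at $t=-1$ than near $t=1$, unless $k$ is large.

**Lemma 5** *If $g\in C_k$ and $0<\delta\le1$, then*
$$
|g(-1)|\le\frac{n^3}{\delta}\Bigl(\frac{10}\delta\Bigr)^k\int_1^{1+\delta}g(t)\,dt .
$$

**Proof** Let $I=[1,1+\delta]$. Since $g\ge0$, it has an antiderivative, of order at most $n$, whose modulus on $I$ is at most $\frac12\int_Ig$. Markov's inequality gives $\max_Ig\le(n^2/\delta)\int_Ig$.

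Write $g=\sum t^i\sigma_i$ as in Definition 1. On $I$ we have $0\le\sigma_i\le g$. Chebyshev's bound for the growth of a polynomial outside an interval gives
$$
|\sigma_i(-1)|\le T_k(1+4/\delta)\max_I\sigma_i\le(10/\delta)^k\max_Ig ,
$$
where $T_k$ is the Chebyshev polynomial. Summing the $n$ terms proves the lemma. ∎

**Lemma 6** *Write $n=2m+1+e$ with $e\in\{0,1\}$. For $0<\zeta<1$, let*
$$
d(s)=(s+2)^e(s^2+2\zeta s+1)^m,\qquad a=(s+1)d,\qquad b=(s+2)d .
$$
*The segment $[a,b]$ is $\zeta$-damped. If $\Omega_k^a\cap\Omega_k^b\ne\emptyset$, then for every $0<\delta\le1$,*
$$
\Bigl(\frac{10}\delta\Bigr)^{k+1}\ge\frac1{40n^3}\left(\frac{4-4\zeta^2}{\delta^2+4\zeta^2(1+\delta)}\right)^m. \tag{7}
$$

**Proof** The first claim holds because $a_\lambda=(s+1+\lambda)d$.

Take $c\in\Omega_k^a\cap\Omega_k^b$, and put $P=g_{a,c}$ and $Q=g_{b,c}$. Setting $s=1$ in their definitions gives
$$
P(-1)=c(-1)d(1),\qquad 2Q(-1)=c(1)d(-1)+3c(-1)d(1).
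$$
Hence
$$
c(1)d(-1)=2Q(-1)-3P(-1). \tag{8}
$$

Let $\nu=\delta^2+4\zeta^2(1+\delta)$. For $t\in I=[1,1+\delta]$,
$$
|d(j\sqrt t)|^2=(t+4)^e\bigl((t-1)^2+4\zeta^2t\bigr)^m\le6^e\nu^m .
$$
So $|a(j\sqrt t)|^2$ and $|b(j\sqrt t)|^2$ are at most $6^{e+1}\nu^m$ on $I$. Also $(1+t)\sqrt t\le3\sqrt2$ on $I$, and $a(1),b(1)\ge2d(1)$. Since $9\sqrt2\,\pi<40$, equation (1) yields
$$
\max\Bigl\{\int_IP,\ \int_IQ\Bigr\}\le40\cdot6^e\,\nu^m\,\frac{c(1)}{d(1)} .
$$
Apply Lemma 5 to both terms of (8), and divide by $c(1)>0$:
$$
d(1)d(-1)\le200\cdot6^e\,\frac{n^3}\delta\Bigl(\frac{10}\delta\Bigr)^k\nu^m .
$$
The left side equals $3^e(4-4\zeta^2)^m$, and (7) follows. ∎

**Proof of Theorem 2** Take $\delta=\eta=1-2\zeta^2$ in (7). Then $4-4\zeta^2=2(1+\eta)$ and $\delta^2+4\zeta^2(1+\delta)=2-\eta^2$. Thus
$$
(10/\eta)^{k+1}\ge\frac{(1+\eta)^m}{40n^3},\qquad m=\lfloor(n-1)/2\rfloor .
$$
Taking logarithms completes the proof. ∎

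**Proof of Theorem 3** The upper bound is a non-strict form of the existence theorem of [10, 13], with a numerator of order $n-1$. We include a short proof. We need $c\ne0$ with $g_{a,c},g_{b,c}\ge0$ on $[0,\infty)$. By the limiting argument used for Theorem 1, we may assume that the segment is generic.

Let $\tau_1,\dots,\tau_L$ be the positive zeros of $W$, and put $\tau_0=0$. Let $W_0$ be the monic factor of $W$ containing all its other zeros, so that $W_0>0$ on $[0,\infty)$. The numbers $\varphi_l=f(\pm j\sqrt{\tau_l})$ are real by (2), and positive because the segment is Hurwitz.

Write $L=2i+\epsilon$ with $\epsilon\in\{0,1\}$. The $2i+1$ homogeneous equations
$$
v(\tau_l)=\sqrt{\varphi_l}\,u(\tau_l),\qquad l=\epsilon,\dots,L,
$$
have a nonzero solution in pairs $(u,v)$ of polynomials of order at most $i$. Put $P=t^\epsilon W_0u^2$ and $Q=t^\epsilon W_0v^2$. These have order at most $n-1$ and make (3) a polynomial. Lemma 1 gives the required $c$.

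For the lower bound, take $\delta=\zeta\le1/2$ in (7). This gives
$$
(10/\zeta)^{k+1}\ge\frac{(3\zeta^2)^{-m}}{40n^3}. \tag{9}
$$
For fixed $n$ and sufficiently small $\zeta$, this forces $k+1\ge2m$. Widths are even, so the width is $2m$. ∎

**Remark 1** Under the hypothesis of Theorem 1, a numerator can be designed by asking that the $2n$ coefficients of $g_{a,c}$ and $g_{b,c}$ be nonnegative. This is a linear feasibility problem in $n-1$ unknowns, and it needs no frequency grid. For generic segments with roots in the open sector, the proof also gives a direct construction from the zeros of $W$ and one Pick interpolation problem.

**Remark 2** The zeros of $g_{a_\lambda,c}(-s^2)$ include the spectral zeros of $c/a_\lambda$, that is, the zeros of $c(s)/a_\lambda(s)+c(-s)/a_\lambda(-s)$. For the numerator of Theorem 1, they all satisfy $|\operatorname{Re}s|\ge|s|/\sqrt2$. The damping of the poles is thus inherited by the spectral zeros along the whole segment.

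**Remark 3** Lemma 3 of [13] asserts that $\Omega^a\cap\Omega^b\ne\emptyset$ for every Hurwitz segment. Since $\Omega^a\subset\Omega_2^a$, Corollary 1 disproves this for each $n\ge5$. An explicit counterexample is
$$
a=(s+1)(s^2+2\zeta s+1)^2,\qquad b=(s+2)(s^2+2\zeta s+1)^2,\qquad\zeta=10^{-8}.
$$
For $k=2$, the left side of (9) is $10^{27}$, while the right side exceeds $2\cdot10^{27}$.

**Remark 4** The lower bounds concern certificates of the form in Definition 1, and do not exclude other design methods. Indeed, in Lemma 6 the numerator $c=d$ makes both real parts positive. Allowing numerators of order $n$ does not remove the obstruction: Lemmas 5 and 6 then hold by the same proofs, with $n^3$ replaced by $(n+1)^3$.

## 3 Conclusions

For polynomial segments of arbitrary order, a damping ratio of at least $1/\sqrt2$ reduces robust SPR synthesis to linear inequalities on the coefficients, followed by a small perturbation. For any smaller damping ratio, the worst-case width grows linearly with the order, so neither these inequalities nor the convex hulls of the ellipses suffice. Without a damping assumption, the worst-case width is $2\lfloor(n-1)/2\rfloor$. We have not determined the exact growth constant below the threshold, nor whether Theorem 1 extends to polytopes with more than two vertices.
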